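# ShareBoost: Sparsity Guarantees from the Midpoint of Two Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** ShareBoost is a greedy method for training a multiclass predictor whose classes share a small set of features. Shalev-Shwartz, Wexler and Shashua proved that it comes within $\epsilon$ of the loss of any matrix $W^\star$ after selecting $\lceil 4\|W^\star\|_{\infty,1}^2/\epsilon\rceil$ features. We give a simpler proof of this theorem, with the same hypotheses and the same constant. We measure the progress of a round by evaluating the loss halfway between the old and the new iterate and applying the Cauchy–Schwarz inequality once. The proof needs no second-order estimate, no trial update and no step size.

## 1 Introduction

A multiclass predictor is cheap to evaluate when it reads few features, and with many classes this requires each feature to serve several of them. ShareBoost [1] builds such a predictor one feature at a time, refitting all of its weights after each addition. The main theorem of [1] bounds the number of features it needs, with no assumption on the correlations between them.

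The main work in proving the theorem is to show that a feature with a large gradient brings a large decrease in the loss. The usual approach is to bound the loss by a quadratic function, design an update that does well on this bound, and note that refitting does at least as well.

In this paper we use only the two matrices that the algorithm holds before and after a round. Refitting reduces the gradient of the chosen feature to zero. For the logistic loss, a change in the gradient between two matrices forces the loss at their midpoint below the average of their losses. But the midpoint cannot beat the refitted matrix, so the loss must have dropped.

### 1.1 Formal problem statement

We work in the setting of [1]. The training set is a finite sequence of examples $(\mathbf x,y)$ with $\mathbf x\in[-1,1]^d$ and $y\in\{1,\dots,k\}$, and $\mathbb E$ denotes the average over this sequence. For an example $(\mathbf x,y)$, a matrix $W\in\mathbb R^{k\times d}$ and a class $c$, put

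$$
z_c(W)=\mathbf 1[c\ne y]-(W\mathbf x)_y+(W\mathbf x)_c ,\qquad
\ell(W)=\ln\sum_{c=1}^k e^{z_c(W)} .
$$

We suppress the dependence on the example. The training loss is the convex differentiable function $L(W)=\mathbb E\,\ell(W)$.

The column $W_{\cdot,i}$ holds the weights of feature $i$. We write $\|W\|_{\infty,0}$ for the number of non-zero columns and $\|W\|_{\infty,1}=\sum_i\|W_{\cdot,i}\|_\infty$. The aim is to make both $L(W)$ and $\|W\|_{\infty,0}$ small.

### 1.2 Related Work

The proof in [1] adapts that of Shalev-Shwartz, Srebro and Zhang [2]. It computes and bounds the Hessian of the loss, applies Taylor's theorem, and transfers the resulting quadratic bound to single-column updates. It then chooses a direction and a length for such an update, and quotes a lemma from [2] to solve a recurrence. Temlyakov's analysis for general smooth convex functions [3] also rests on a trial update with a tuned step size.

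The simplest version of this argument known to us replaces the Hessian computation by a standard estimate, such as Hoeffding's lemma or $e^s\le1+s+s^2$ for $|s|\le1$. Hoeffding's lemma even improves the constant from 4 to 2. This version still has to establish a second-order bound, construct an update, and optimize its length. Our proof omits all three steps.

Closest to our approach is the analysis of TotalBoost by Warmuth, Liao and Rätsch [4], which concerns margin maximization. We borrow from it the idea of comparing consecutive iterates through the feature just added. There the comparison rests on the Pythagorean theorem for relative entropy and on Pinsker's inequality, the dual form of Hoeffding's lemma. Passing to the midpoint, as in the textbook proof of the Hilbert projection theorem, makes both unnecessary.

The ingredients of our Lemma 1 are classical. Midpoint inequalities of its form characterize smooth convex functions, and are usually deduced from the quadratic upper bound [5, Theorem 2.1.5]. We obtain the inequality directly from two facts about the Bhattacharyya coefficient: its closed form in an exponential family (see [6]) and the bound it gives on total variation (see [7]). Each takes one line, and we prove both. The remaining two steps, comparing with $W^\star$ by convexity and summing reciprocals, are standard [1, 2, 3]. Our contribution is the combination, which we have not seen used to analyze greedy selection.

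## 2 The ShareBoost Algorithm

For each example, the numbers $\rho_c(W)=e^{z_c(W)-\ell(W)}$ form a probability vector $\rho(W)$. Differentiating $L$, we find that column $r$ of its gradient is

$$
\nabla_rL(W)=\mathbb E\big[x_r\,(\rho(W)-\mathbf e_y)\big], \tag{1}
$$

where $\mathbf e_y$ is the $y$-th standard basis vector of $\mathbb R^k$. We say that a matrix is *supported on* $I$ if its columns outside $I$ are zero.

**Algorithm 1** (ShareBoost [1]). Start from $W_0=0$ and $I_0=\emptyset$. For $t=0,\dots,T-1$:

1. Pick a feature $r$ with the largest value of $\|\nabla_rL(W_t)\|_1$.
2. Put $I_{t+1}=I_t\cup\{r\}$.
3. Let $W_{t+1}$ minimize $L$ over the matrices supported on $I_{t+1}$.

As in [1], the definition of the algorithm presupposes that the minimum in Step 3 is attained. Ties in Steps 1 and 3 may be resolved in any way.

## 3 Analysis

We now state the main theorem of [1], which is Theorem 2 there.

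**Theorem 1.** *For every matrix $W^\star\in\mathbb R^{k\times d}$ and every $\epsilon>0$, the output of ShareBoost after $T=\lceil 4\|W^\star\|_{\infty,1}^2/\epsilon\rceil$ rounds satisfies*

$$
\|W_T\|_{\infty,0}\le T\qquad\text{and}\qquad L(W_T)\le L(W^\star)+\epsilon .
$$

The complete proof is in the appendix. It relies on no result from the references.

## A Proofs

### A.1 Proof of Theorem 1

We first relate the change in the gradient between two matrices to the loss at their midpoint.

**Lemma 1.** *Let $W,V\in\mathbb R^{k\times d}$ and $M=(W+V)/2$. For every feature $r$,*

$$
\|\nabla_rL(W)-\nabla_rL(V)\|_1^2\;\le\;4\,\big(L(W)+L(V)-2L(M)\big).
$$

**Proof.** Fix an example. Define Euclidean unit vectors $\mathbf u,\mathbf v$ by $u_c=\sqrt{\rho_c(W)}$ and $v_c=\sqrt{\rho_c(V)}$, and let $a=\langle\mathbf u,\mathbf v\rangle$. Since each $z_c$ is affine,

$$
a=\sum_c e^{z_c(M)-(\ell(W)+\ell(V))/2}=e^{\ell(M)-(\ell(W)+\ell(V))/2}.
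$$

Now $\rho_c(W)-\rho_c(V)=(u_c-v_c)(u_c+v_c)$ and $\|\mathbf u\pm\mathbf v\|_2^2=2\pm2a$. The Cauchy–Schwarz inequality and $1-s\le-\ln s$ therefore give

$$
\|\rho(W)-\rho(V)\|_1^2\;\le\;4(1-a^2)\;\le\;-4\ln a^2\;=\;4\,\big(\ell(W)+\ell(V)-2\ell(M)\big).
$$

Averaging over the examples proves the lemma, because (1), Jensen's inequality and $|x_r|\le1$ give $\|\nabla_rL(W)-\nabla_rL(V)\|_1^2\le\mathbb E\,\|\rho(W)-\rho(V)\|_1^2$. ∎

The theorem follows by applying the lemma to consecutive iterates.

**Proof of Theorem 1.** The sparsity bound holds because $|I_T|\le T$. Write $B=\|W^\star\|_{\infty,1}$ and $\epsilon_t=L(W_t)-L(W^\star)$. Since $W_t$ minimizes $L$ over the matrices supported on $I_t$, we have $\nabla_iL(W_t)=0$ for all $i\in I_t$. In particular, $\langle\nabla L(W_t),W_t\rangle=0$.

Fix $t<T$, and let $r$ be the feature picked at $W_t$. By convexity and the choice of $r$,

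$$
\epsilon_t\le\langle\nabla L(W_t),W_t-W^\star\rangle=-\sum_i\langle\nabla_iL(W_t),W^\star_{\cdot,i}\rangle\le B\,\|\nabla_rL(W_t)\|_1. \tag{2}
$$

Next apply Lemma 1 to $W_t$ and $W_{t+1}$. We have $\nabla_rL(W_{t+1})=0$ because $r\in I_{t+1}$, and $L(M)\ge L(W_{t+1})$ because the midpoint $M$ is supported on $I_{t+1}$. Hence

$$
\|\nabla_rL(W_t)\|_1^2\le4\,(\epsilon_t-\epsilon_{t+1}). \tag{3}
$$

If $\epsilon_T\le0$ we are done. Otherwise $\epsilon_0\ge\dots\ge\epsilon_T>0$ by (3), so $W^\star\ne W_0=0$ and $B>0$. Combining (2) and (3),

$$
\frac1{\epsilon_{t+1}}-\frac1{\epsilon_t}\;\ge\;\frac{\epsilon_t-\epsilon_{t+1}}{\epsilon_t^2}\;\ge\;\frac1{4B^2}.
$$

Summing over $t<T$ gives $1/\epsilon_T\ge T/(4B^2)\ge1/\epsilon$, that is, $L(W_T)\le L(W^\star)+\epsilon$. ∎
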